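Claude

*Autonomous unpublished manuscript*

SHORT COMMUNICATION

# ON PANG'S CHARACTERIZATION OF Q-MATRICES

Pang [10] proved that an L-matrix which belongs to one of the classes $Q$, $R$, $R_0$ and $S$ belongs to all four. We give a short proof whose only outside ingredient is Brouwer's fixed point theorem for a simplex. The main step applies that theorem to the amounts by which the constraints of the complementarity problem are violated. No variational inequality, pivoting scheme, degree or limiting argument is needed.

*Key words:* Linear Complementarity Problem, Q-Matrices, Semi-monotone Matrices, Fixed Points.

## 1. Introduction

Given a real $n\times n$ matrix $M$ and a vector $q\in\mathbb{R}^n$, the linear complementarity problem $(q,M)$ asks for a vector $x$ with

$$x\ge 0,\qquad q+Mx\ge 0,\qquad x^{\mathrm T}(q+Mx)=0 .$$

One writes $M\in Q$ if the problem is solvable for all $q$. The main result of Pang [10, Theorem 4] describes such matrices within Eaves' class $L=L_1\cap L_2$, which is defined in Section 2.

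**Theorem** (Pang). *For $M\in L$, the conditions $M\in Q$, $M\in R$, $M\in R_0$ and $M\in S$ are equivalent.*

In this statement, $M\in S$ means that $Mz>0$ for some $z\ge0$, and $M\in R_0$ means that zero is the only solution of $(0,M)$. Karamardian's regularity condition $M\in R$ means that zero is the only solution of $(te,M)$ for every $t\ge0$, where $e$ is the vector of ones.

The difficult part is to produce a solution of $(q,M)$. Pang takes this from earlier work: the inclusion $R\subseteq Q$ of Karamardian [6], and the inclusion $L\cap S\subseteq Q$, which Eaves [3] obtained by analyzing Lemke's algorithm. Existence results of this kind can also be reached through parity of the number of solutions [8], degree theory [2, Chapter 6], or exceptional families [5].

The shortest complete proof previously known to us combines Pang's lemmas with the proof of $R\subseteq Q$ in Berman and Plemmons [1, Chapter 10], which Song and Qi [11, Lemma 2.1 and Corollary 3.2] adapt to tensors. On that route, one first derives from Brouwer's theorem that variational inequalities on a simplex are solvable, and restates the result with a multiplier. One then applies it to the auxiliary map $(x,s)\mapsto(Mx+sq+se,\ s)$. Regularity and the sign of the multiplier exclude $s=0$, after which the multiplier cancels against the added term $se$.

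Our proof keeps the simplex and the homogenizing variable $s$. It dispenses with the variational inequality theorem, the multiplier, the added term and the passage through $R$. The reason this is possible is that, for $x\ge0$, the problem consists of $n+1$ inequalities, one for each coordinate of $(x,s)$. If there is no solution and $M\in R_0$, their normalized violations map the simplex into itself, and a fixed point directly contradicts the definition of $L_1$.

We obtain Pang's theorem in full, together with his theorem on copositive-plus matrices. The results of Karamardian and Eaves have further content, for matrices outside $L$ or outside $S$, which is neither used nor reproved here.

## 2. Main results

The remaining classes are defined as in [3, 10]. A matrix $M$ is *semi-monotone*, written $M\in L_1$, if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$. It lies in $L_2$ if to every nonzero solution $x$ of $(0,M)$ there correspond nonnegative diagonal matrices $D_1,D_2$ with

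$$D_2x\ne0,\qquad (D_1M+M^{\mathrm T}D_2)x=0. \tag{1}$$

It is *strictly copositive* if $x^{\mathrm T}Mx>0$ for all nonzero $x\ge0$. It is *copositive-plus* if $x^{\mathrm T}Mx\ge0$ for all $x\ge0$, with equality only when $(M+M^{\mathrm T})x=0$. We write $a^+=\max(a,0)$, taken componentwise for vectors.

The one result we quote is Brouwer's theorem: *every continuous map of the simplex*

$$\Delta=\{(x,s)\in\mathbb{R}^n\times\mathbb{R}:\ x\ge0,\ s\ge0,\ e^{\mathrm T}x+s=1\}$$

*into itself has a fixed point.*

The first lemma carries the whole existence argument. Its statement is part of [10, Lemma 1], and its proof is the contribution of this note.

**Lemma 1.** *If $M\in L_1\cap R_0$, then $M\in Q$.*

**Proof.** Assume that $(q,M)$ has no solution. For $(x,s)\in\Delta$, put

$$w=Mx+sq,\qquad v(x,s)=\big((-w)^+,\ (x^{\mathrm T}w)^+\big)\in\mathbb{R}^n\times\mathbb{R}.$$

If $v(x,s)=0$, then $w\ge0$ and $x^{\mathrm T}w=0$. In that case $x/s$ solves $(q,M)$ if $s>0$, and $x$ is a nonzero solution of $(0,M)$ if $s=0$. Both are excluded, so $v$ never vanishes.

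Dividing $v$ by the sum of its components therefore gives a continuous map of $\Delta$ into itself. A fixed point $(x,s)$ is a positive multiple of $v(x,s)$, so

$$x_i>0\ \Rightarrow\ w_i<0\quad(i=1,\dots,n),\qquad\text{and}\qquad s>0\ \Rightarrow\ x^{\mathrm T}w>0 .$$

The first implication gives $x^{\mathrm T}w\le0$, and the second then forces $s=0$. Thus $x\ne0$ and $w=Mx$, and the first implication contradicts $M\in L_1$. ∎

**Remark.** Normalizing a vector of violations is a classical device. It is the usual way to derive the lemma of Knaster, Kuratowski and Mazurkiewicz [7] from Brouwer's theorem, and Nash's map [9] is closely related. The choice that matters here is to pair $x_i$ with the inequality $w_i\ge0$, and $s$ with the single inequality $x^{\mathrm T}w\le0$. We know of no earlier proof of Lemma 1 by this pairing.

The second lemma uses the computation of [10, Lemma 3], for which the hypothesis $M\in S$ is enough.

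**Lemma 2.** *If $M\in L_2\cap S$, then $M\in R_0$.*

**Proof.** Take $z\ge0$ with $Mz>0$. If $x$ were a nonzero solution of $(0,M)$, the matrices in (1) would satisfy $0\ne D_2x\ge0$ and $D_1Mx\ge0$. This would give

$$0<(D_2x)^{\mathrm T}Mz=-(D_1Mx)^{\mathrm T}z\le0 ,$$

which is impossible. ∎

Pang's theorem now follows.

**Theorem 3.** *For $M\in L$, each of these conditions implies the other three:*

(A) $M\in Q$;

(B) $M\in R$;

(C) $M\in R_0$;

(D) $M\in S$.

**Proof.** A solution $z$ of $(-e,M)$ has $z\ge0$ and $Mz\ge e$, so (A) implies (D). Lemma 2 shows that (D) implies (C), and Lemma 1 that (C) implies (A).

For $t>0$, a solution $x$ of $(te,M)$ has $(Mx)_i=-t<0$ whenever $x_i>0$, so $x=0$ by semi-monotonicity. Hence (B) reduces to its case $t=0$, which is (C). ∎

**Remark.** A reader who prefers a combinatorial starting point can prove Lemma 1 from Sperner's lemma instead. That lemma says that if each vertex of a triangulation of $\Delta$ is labelled by the index of one of its positive coordinates, then some cell carries all $n+1$ labels.

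Label $(x,s)$ by an index $i$ with $x_i>0$ and $w_i\ge0$ if there is one, and by $n+1$ otherwise. A point labelled $n+1$ has $x^{\mathrm T}w\le0$, and it has $s>0$ because $M\in L_1$. Thus Sperner's lemma applies. As the mesh tends to zero, a subsequence of fully labelled cells converges to a point with $w\ge0$ and $x^{\mathrm T}w\le0$. At this point $s>0$ because $M\in R_0$, and $x/s$ solves $(q,M)$. Integer labellings have long been used for complementarity problems; see Fisher and Gould [4].

For completeness we deduce the other principal result of [10], its Theorem 11, essentially as Pang does.

**Theorem 4.** *For a copositive-plus matrix $M$, conditions* (A)–(D) *are equivalent. When $M$ is also symmetric, they are equivalent to each of these:*

(E) *$M$ is strictly copositive;*

(F) *the only $x\ge0$ with $Mx=0$ is $x=0$.*

**Proof.** A vector $x$ violating semi-monotonicity would have $x^{\mathrm T}Mx<0$, so $M\in L_1$. Every nonzero solution of $(0,M)$ satisfies (1) with $D_1=D_2=I$, so $M\in L_2$. Theorem 3 gives the first assertion.

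Now let $M$ be symmetric. Any $x\ge0$ with $Mx=0$ solves $(0,M)$, so (C) implies (F). Any $x\ge0$ with $x^{\mathrm T}Mx=0$ has $2Mx=(M+M^{\mathrm T})x=0$, so (F) implies (E). Any solution of $(0,M)$ has $x^{\mathrm T}Mx=0$, so (E) implies (C). ∎
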